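# An Elementary Proof for Mean-Payoff Learning in an Unknown MDP under Parity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Křetínský, Pérez and Raskin studied Markov decision processes in which the support of the transition function and a lower bound on its non-zero values are known, but the probabilities and rewards are not. They proved that an $\varepsilon$-optimal mean payoff can be learned online with probability at least $1-\gamma$ while a parity objective holds (i) almost surely, using finite memory, or (ii) surely, using infinite memory. We give a short, self-contained proof of both theorems, for any number of end components. Our learner tests finitely many plans of a fixed length and then repeats the one that scored best, with random walks in between. This gives (i), and putting deadlines on the walks gives (ii). No model is estimated, and no perturbation or mixing-time bound is needed.

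## 1 Introduction

**Learning under correctness constraints.** A controller in an unknown environment has to experiment in order to perform well. If it also has a specification to meet, the specification must hold even when the experiments mislead it. For a safety specification it is enough to remove the dangerous actions beforehand. A parity specification is harder, because it requires certain states to be visited again and again, and these visits compete with the collection of rewards.

**Problem statement.** We work in the setting of Křetínský, Pérez and Raskin [12]. The input is the transition graph of a Markov decision process (MDP), a priority for each state, and a lower bound $\pi_{\min}$ on the non-zero transition probabilities. Rewards are seen only when they are collected. A single strategy has to satisfy the parity objective in every MDP that fits this description. With high probability, its mean payoff (MP) must also be close to the constrained optimum of the maximal end component in which the run settles.

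**Contributions.** We give a new proof of the two main theorems of [12]: Theorem 16 there, on sure parity (our Thm. 8), and Theorem 21, on almost-sure parity with finite memory (our Thm. 9). The single-component versions, Propositions 14 and 20 there, are special cases (Cor. 10).

The proof in [12] estimates the transition function and computes a unichain optimal strategy for the estimate. It transfers that strategy to the true MDP by robustness theorems of Solan [15] and Chatterjee [4]. It controls finite averages by Tracol's concentration inequality [16], together with a bound on mixing times. For sure parity it also builds an infinite schedule of learning and optimization episodes.

We replace all of this by three observations.

1. For *every* horizon $n$, some $n$-step plan inside a good end component has an expected average reward at least as large as the constrained optimum, provided the plan may choose its start state (Lemma 5).
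2. There are finitely many such plans, and executions of a plan from its start state are independent. A nearly best plan can thus be found by sampling and then repeated (Prop. 6).
3. The resulting strategy can violate the parity objective only if one of its random walks never ends. Deadlines exclude this (Prop. 7).

From probability theory we use the inequalities of Markov and Chebyshev, Fatou's lemma, and the strong law of large numbers for i.i.d. variables. The proofs of the two theorems cite no result on MDPs or games. We do not revisit the separate results of [12] on exact optimality in special cases, nor its impossibility examples.

**Example: plans, walks and deadlines.** Take a state $u$ of priority 1 with three actions. Action *stay* loops on $u$. Action *try* either loops or moves to a state $b$ of priority 0, which leads back to $u$. Action *quit* moves to a sink of priority 0. Suppose that *stay* turns out to pay 1 and everything else 0.

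The best plan plays *stay* $n$ times, but repeating it loses the parity objective. So after each execution we choose at random between *stay* and *try* until $b$ is seen. The expected length of this walk does not depend on $n$. For large $n$ the mean payoff is therefore close to 1, and parity holds almost surely. To win surely, we play *quit* if the $k$-th walk misses a deadline that grows quickly with $k$.

**Related works.** We know of no proof of the two theorems other than that of [12]. The later paper [11] studies finite-memory learning without a parity constraint and also builds on Tracol's bound. Kazemi et al. [9] prove convergence results for model-free learning of mean payoff under absolute liveness specifications, which are to be satisfied with maximal probability.

The ingredients of our proof are known, and our contribution is their combination.

- Policies are treated as the arms of a bandit by Azar, Lazaric and Brunskill [2] and, using renewal times, by Prabuchandran, Bodas and Tulabandhula [13]. Sampling all arms equally often is the naive algorithm of Even-Dar, Mannor and Mansour [8].
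- Kearns and Singh [10] use finite-horizon policies as a proxy for the long-run average, with a horizon tied to a mixing time. Our Lemma 5 adapts the usual subadditivity argument for finite-horizon values.
- For known MDPs, optimization is alternated with visits to a state of minimal priority in [5, 6].
- Falling back on a surely winning strategy after a missed deadline appears in [1, 3] and in [12]. From [12] we also take the rule of starting afresh in each new maximal end component.

**Structure of the paper.** Sect. 2 fixes the model and states two standard facts. Sect. 3 constructs the learner. Sects. 4 and 5 derive the sure and the almost-sure theorem. The appendix proves the two standard facts and an optional improvement of the learning time.

## 2 Preliminaries

### 2.1 Automata and unknown MDPs

**Definition 1 (Automata).** An *automaton* $\mathcal A=(Q,A,T,p)$ consists of finite sets $Q$ of states and $A$ of actions, transitions $T\subseteq Q\times A\times Q$, and priorities $p:Q\to\mathbb N$. For each state $q$, the set $\alpha(q)=\{a \mid \exists q':(q,a,q')\in T\}$ is non-empty.

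Fix $\mathcal A$ and a rational $\pi_{\min}\in(0,1]$. An *instance* is a pair $(\delta,r)$ that turns $\mathcal A$ into an MDP. Here $r:T\to[0,1]$ gives the rewards. For $a\in\alpha(q)$, the distribution $\delta(\cdot|q,a)$ has support $\{q'\mid(q,a,q')\in T\}$, and its non-zero values are at least $\pi_{\min}$.

**Strategies.** A *history* is a sequence $q_0a_0x_0\dots q_k$ of states, actions and observed rewards. A *strategy* maps each history to a distribution on $\alpha(q_k)$. It has *finite memory* if, for a variable $m_k$ ranging over a finite set, this distribution is a function of $(m_k,q_k)$, and $m_{k+1}$ is a function of $(m_k,q_k,x_k)$.

A *run* of a strategy in an instance is an infinite history in which every action and every transition has positive probability and $x_i=r(q_i,a_i,q_{i+1})$. We write $\mathbb P^{q}_\sigma$ and $\mathbb E^{q}_\sigma$ for probability and expectation over the runs of $\sigma$ from $q$. We drop the indices when they are clear.

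**Parity and mean payoff.** A run satisfies $\mathrm{Parity}$ if $\liminf_i p(q_i)$ is even. Its mean payoff is
$$\mathbf{MP}=\liminf_{j\to\infty}\frac1j\sum_{i<j}x_i .$$
Neither changes when a finite prefix is removed. We write $\mathrm{Inf}$ for the set of states visited infinitely often.

A strategy is *surely winning* from $q$ if all its runs from $q$ satisfy $\mathrm{Parity}$, and *almost-surely winning* if almost all do. The automaton is *surely good* if for each state $q$ some strategy $\tau_q$ is surely winning from $q$ in all instances. It is *almost-surely good* if each state has an almost-surely winning strategy. We only need the latter to hold in one instance.

### 2.2 End components and walks

An *end component* (EC) is a pair $(S,\beta)$ with $\emptyset\ne S\subseteq Q$ and $\emptyset\neq\beta(q)\subseteq\alpha(q)$ for $q\in S$, such that the transitions using actions of $\beta$ stay in $S$ and make $S$ strongly connected. It is *good* (a GEC) if the least priority in $S$ is even, and *weakly good* if it contains a GEC.

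If two ECs share a state, their union is an EC, and it is good if both are. Hence the maximal ECs (MECs) are pairwise disjoint, and so are the maximal GECs. All of them can be computed from $\mathcal A$ alone.

Call a state $q$ *good* if it lies in a GEC, and let $C(q)$ be the maximal GEC containing it. Note that $C(q)$ lies inside the MEC of $q$. The set $g(q)$ of *good actions* at $q$ consists of the actions that $C(q)$ allows at $q$. For all other states we put $g(q)=\emptyset$.

**Lemma 2** (see [7]). *Under every strategy, the state-action pairs that occur infinitely often almost surely form an EC. In particular, under an almost-surely winning strategy, almost every run uses only good actions from some point on.*

Let $(S,\beta)$ be an EC or the whole automaton $(Q,\alpha)$, and let $U\subseteq S$. A *walk to $U$ in $(S,\beta)$* picks actions uniformly at random from $\beta$ until the current state is in $U$. Its length may be zero. Put
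$$D=|Q|\,\big(|A|/\pi_{\min}\big)^{|Q|}.$$

**Lemma 3.** *If $U$ is reachable from every state of $S$ using actions of $\beta$, then in every instance and from every state of $S$, a walk to $U$ has expected length at most $D$.*

In an EC, the hypothesis holds for every single target state.

## 3 Learning for MP: the Case of One Maximal End Component

Throughout this section, fix a weakly good MEC $(S,\beta)$ and $\varepsilon,\gamma\in(0,1)$.

**Yardstick.** For a given instance, let $\mathbf{asVal}(S,\beta)$ be the supremum of $\mathbb E^q_\tau[\mathbf{MP}]$ over all $q\in S$ and all strategies $\tau$ that use only actions of $\beta$ and are almost-surely winning from $q$. Define $\mathbf{sVal}(S,\beta)$ in the same way with surely winning strategies, taking $\sup\emptyset=0$. These are the two yardsticks of [12]. Since $\mathbf{sVal}\le\mathbf{asVal}$, it suffices to compete with
$$V=\mathbf{asVal}(S,\beta).$$

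### 3.1 Plans

**Definition 4 (Plans).** An *$n$-step plan* is a tuple $f=(s,f_n,\dots,f_1)$, where $s\in S$ is a good state and each $f_j$ assigns an action in $g(q)$ to every state $q$ of $C(s)$. To *execute* $f$ is to start in $s$ and take $n$ steps, playing $f_j(q)$ in state $q$ when $j$ steps remain. We write $\mu(f)$ for the expected average of the $n$ rewards.

An execution never leaves $C(s)$. The set of $n$-step plans is non-empty, does not depend on the instance, and has at most $K=|Q|\,|A|^{n|Q|}$ elements.

**Lemma 5.** *For every $n\ge1$ and every instance, some $n$-step plan $f$ has $\mu(f)\ge V$.*

*Proof.* For $q\in S$ define $v_0(q)=0$ and
$$v_j(q)=\max_{a\in g(q)}\ \sum_{q'}\delta(q'|q,a)\big(r(q,a,q')+v_{j-1}(q')\big),$$
where $\max\emptyset=0$. For good $q$, let $f_j(q)$ be a maximizing action. The function $v_n$ is non-negative and vanishes outside the good states, so it attains its maximum at a good state $s$. The resulting plan $f$ has $\mu(f)=v_n(s)/n$.

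Define the *yield* of a block of consecutive steps to be its total reward if all its actions are good, and $0$ otherwise. We claim that under any strategy, given any history ending in $q\in S$, the next $j$ steps have expected yield at most $v_j(q)$. This follows by induction on $j$, conditioning on the first action. If that action is not good, the yield is $0$. If it is good, the yield is at most the first reward plus the yield of the remaining $j-1$ steps, and the definition of $v_j$ applies.

Now take a strategy $\tau$ and a state $q$ as in the definition of $V$. Cut the run into blocks of $n$ steps, with yields $Y_1,Y_2,\dots$. By the claim, $\mathbb E^q_\tau[Y_i]\le v_n(s)$ for all $i$. By Lemma 2, almost surely the yield equals the total reward in all but finitely many blocks. Fatou's lemma therefore gives
$$\mathbb E^q_\tau[\mathbf{MP}]\ \le\ \mathbb E^q_\tau\Big[\liminf_{k\to\infty}\frac{Y_1+\dots+Y_k}{kn}\Big]\ \le\ \frac{v_n(s)}{n}\ =\ \mu(f).$$
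Taking the supremum over $\tau$ and $q$ finishes the proof. ∎

### 3.2 Testing and committing

**Learning strategy.** Set
$$n=\Big\lceil\frac{2D+3}{\varepsilon}\Big\rceil,\qquad N=\Big\lceil\frac{Kn^2}{\gamma}\Big\rceil .$$
The strategy $\sigma_S$ has two phases.

1. **Test.** For each $n$-step plan $f$ in turn, do the following $N$ times: walk in $(S,\beta)$ to the start state of $f$, and execute $f$. Round each of the $nN$ rewards from these executions down to a multiple of $1/n$. The *score* of $f$ is the average of the rounded rewards.
2. **Commit.** Select the first plan $f$ with the highest score. Let $s$ be its start state, and let $b$ be a state of least priority in $C(s)$. Walk to $s$ in $(S,\beta)$. Then repeat the following *round* forever: execute $f$, walk to $b$ in $C(s)$, and walk to $s$ in $C(s)$.

This strategy never leaves $S$, and it is computable from $\mathcal A,\pi_{\min},\varepsilon,\gamma$.

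**Remark (Finite memory).** The strategy stores its current instruction, two counters bounded by $n$ and $N$, the current and the best plan, and their sums of rounded rewards. Multiplied by $n$, these sums are integers in $[0,n^2N]$. An update needs only the current state and $\lfloor nx\rfloor$, where $x$ is the reward. At most two walks occur in a row, so walks of length zero can be skipped within one update. Thus $\sigma_S$ has finite memory and is given by a finite table.

**Proposition 6.** *In every instance and from every state of $S$, the following hold under $\sigma_S$.*

- *(a) Every run on which all walks end satisfies $\mathrm{Parity}$.*
- *(b) Almost surely all walks end, and for each $k\geq 1$ the $k$-th walk has expected length at most $D$.*
- *(c) $\mathbb P[\mathbf{MP}\ge V-\varepsilon]\ge1-\gamma/2$.*

*Proof.* (a) Such a run completes infinitely many rounds. It therefore eventually stays in $C(s)$ and visits $b$ infinitely often. The priority of $b$ is the least one in $C(s)$, and it is even.

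(b) Use induction on $k$, applying Lemma 3 conditionally on the history at the start of the $k$-th walk.

(c) We begin with the test phase, which ends almost surely by (b). All executions of a plan $f$ start in the same state. So, given the past, the rewards of an execution have a distribution that depends only on $f$. The score of $f$ is thus the mean of $N$ i.i.d. variables with values in $[0,1]$. Its expectation lies in $[\mu(f)-1/n,\ \mu(f)]$, and its variance is at most $1/(4N)$.

By Chebyshev's inequality and a union bound, the probability that some score is more than $1/n$ away from its expectation is at most $Kn^2/(4N)\le\gamma/2$. Outside this event, every plan satisfies
$$\mu(f)-2/n\ \le\ \mathrm{score}(f)\ \le\ \mu(f)+1/n .$$
By Lemma 5, the selected plan $f$ then satisfies
$$\mu(f)\ \ge\ V-3/n. \tag{1}$$

For the commit phase, condition on any history up to the start of the first round, and discard that prefix. Let $R_i$ and $L_i$ be the total reward and the length of round $i$. Every round starts in $s$ and follows the same rule, so the pairs $(R_i,L_i)$ are i.i.d. Rewards are non-negative, so $\mathbb E[R_1]\ge n\mu(f)$. Lemma 3 gives $\mathbb E[L_1]\le n+2D$.

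At every moment of round $k+1$, the average reward so far is at least $(R_1+\dots+R_k)/(L_1+\dots+L_{k+1})$. By the strong law of large numbers, almost surely
$$\mathbf{MP}\ \ge\ \frac{\mathbb E[R_1]}{\mathbb E[L_1]}\ \ge\ \frac{n\,\mu(f)}{n+2D}\ \ge\ \mu(f)-\frac{2D}{n}. \tag{2}$$
Together, (1) and (2) give $\mathbf{MP}\ge V-(2D+3)/n\ge V-\varepsilon$ with probability at least $1-\gamma/2$. ∎

## 4 Learning for MP while Winning Surely

By Proposition 6(a), only an endless walk can make $\sigma_S$ lose. We therefore bound the length of each walk.

### 4.1 Deadlines

Say that the $k$-th walk of $\sigma_S$, counted from $k=1$ across both phases, *times out* if it has not ended after $\lceil 2^{k+1}D/\gamma\rceil$ steps.

**Proposition 7.** *In every instance and from every state of $S$, each run of $\sigma_S$ without a timeout satisfies $\mathrm{Parity}$, and*
$$\mathbb P[\text{no walk times out and }\mathbf{MP}\ge \mathbf{asVal}(S,\beta)-\varepsilon]\ \ge\ 1-\gamma .$$

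*Proof.* The first claim follows from Proposition 6(a). By Proposition 6(b) and Markov's inequality, some walk times out with probability at most $\sum_{k\ge1}\gamma2^{-k-1}=\gamma/2$. Combine this with Proposition 6(c). ∎

### 4.2 Arbitrary surely-good automata

**Theorem 8.** *Let $\mathcal A$ be surely good and $\varepsilon,\gamma\in(0,1)$. There is a strategy $\sigma$ with the following properties in every instance and from every $q_0\in Q$.*

- *Every run of $\sigma$ satisfies $\mathrm{Parity}$.*
- *For every weakly good MEC $(S,\beta)$ with $\mathbb P^{q_0}_\sigma[\mathrm{Inf}\subseteq S]>0$,*
$$\mathbb P^{q_0}_\sigma\big[\mathbf{MP}\ge\mathbf{asVal}(S,\beta)-\varepsilon\ \big|\ \mathrm{Inf}\subseteq S\big]\ \ge\ 1-\gamma .$$

*In particular, the same bound holds with $\mathbf{sVal}$ in place of $\mathbf{asVal}$.*

*Proof.* The strategy $\sigma$ begins with the surely winning strategy $\tau_{q_0}$ and switches by two rules.

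1. On the first visit to a weakly good MEC $(S,\beta)$, possibly at time $0$, start $\sigma_S$.
2. If a walk of the active $\sigma_S$ times out in a state $q$, abandon $\sigma_S$ and start $\tau_q$.

Each newly started strategy ignores the earlier history. Since $\sigma_S$ stays in $S$ and the MECs are disjoint, only a timeout can interrupt it.

There are at most two switches per MEC. Hence every run has a suffix that is either a run of some $\tau_q$ from $q$, or a run of some $\sigma_S$ without a timeout. In both cases it satisfies $\mathrm{Parity}$.

Now fix $(S,\beta)$ as in the statement, and let $H$ be the event that $S$ is visited. Let $G\subseteq H$ be the event that, in addition, $\sigma_S$ never times out and $\mathbf{MP}\ge\mathbf{asVal}(S,\beta)-\varepsilon$. Apply Proposition 7 after each history that ends with the first visit to $S$. This gives $\mathbb P[G]\ge(1-\gamma)\,\mathbb P[H]$. As $G\subseteq\{\mathrm{Inf}\subseteq S\}\subseteq H$, the conditional probability in the statement is at least $\mathbb P[G]/\mathbb P[H]\ge1-\gamma$. ∎

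## 5 Learning for MP while Winning Almost Surely

Here no deadlines are needed, so the memory remains finite.

**Theorem 9.** *Let $\mathcal A$ be almost-surely good and $\varepsilon,\gamma\in(0,1)$. One can compute a finite-memory strategy $\sigma$ with the following properties in every instance and from every $q_0\in Q$.*

- *$\mathbb P^{q_0}_\sigma[\mathrm{Parity}]=1$.*
- *For every weakly good MEC $(S,\beta)$ with $\mathbb P^{q_0}_\sigma[\mathrm{Inf}\subseteq S]>0$,*
$$\mathbb P^{q_0}_\sigma\big[\mathbf{MP}\ge\mathbf{asVal}(S,\beta)-\varepsilon\ \big|\ \mathrm{Inf}\subseteq S\big]\ \ge\ 1-\gamma .$$

*Proof.* Let $W$ be the set of states that lie in weakly good MECs. Every state has an almost-surely winning strategy, so by Lemma 2 it can reach a good state, and good states lie in $W$.

The strategy $\sigma$ walks to $W$ in $(Q,\alpha)$. It then follows $\sigma_S$ forever, where $(S,\beta)$ is the MEC it has reached. It is computable and has finite memory, because this holds for each of the finitely many $\sigma_S$.

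The initial walk ends almost surely by Lemma 3, so Proposition 6(a) and (b) give the first claim. Up to a null set, $\mathrm{Inf}\subseteq S$ is the event that this walk ends in $S$. Proposition 6(c) therefore gives the second claim. ∎

**Corollary 10.** *If $(Q,\alpha)$ is an EC, then Theorems 8 and 9 hold for $(S,\beta)=(Q,\alpha)$ without conditioning.*

*Proof.* Under either hypothesis, Lemma 2 shows that $(Q,\alpha)$ is weakly good. Every run satisfies $\mathrm{Inf}\subseteq Q$. ∎

**Remark (Learning time).** The theorems make no claim about the length of the test phase, and we tested all plans to keep the proof short. This takes longer than the learning phase of [12], but the loss is avoidable. Appendix C shows that it suffices to test the plans with $f_1=\dots=f_n$. The expected length of the test phase is then exponential in $|Q|$ and, for fixed $|Q|$, polynomial in $|A|$, $1/\pi_{\min}$, $1/\varepsilon$ and $\ln(1/\gamma)$. This is the form of the bound in [12, Lemma 7].

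## 6 Conclusion

Both main theorems of [12] follow from one finite-memory learner, run with or without deadlines. The learner compares observed rewards and never estimates a transition probability. In this sense it is model-free, a property asked for in the conclusion of [12], although it does enumerate plans. The bound $\pi_{\min}$ is used only to obtain $D$, so any known bound on the expected length of the walks could take its place.

## A Proof of Lemma 2

Fix $(q,a,q')\in T$ and a time $t$. The probability that $(q,a)$ occurs at least $k$ times after $t$, and that none of the first $k$ occurrences leads to $q'$, is at most $(1-\delta(q'|q,a))^k$. Let $k\to\infty$ and take a union over all $t$ and all transitions. Almost surely, then, each pair that occurs infinitely often leads to each of its successors infinitely often. So the transitions of these pairs stay in $\mathrm{Inf}$.

From some point on, the run uses only these pairs, and it keeps visiting every state of $\mathrm{Inf}$. Hence they make $\mathrm{Inf}$ strongly connected and form an EC. If the run satisfies $\mathrm{Parity}$, this EC is good, and so all its actions are good. ∎

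## B Proof of Lemma 3

From every state of $S$, some path of fewer than $|Q|$ steps leads to $U$. The walk follows it with probability at least $\theta=(\pi_{\min}/|A|)^{|Q|}$. Hence the walk lasts more than $k|Q|$ steps with probability at most $(1-\theta)^k$. Its expected length is at most $|Q|\sum_{k\ge0}(1-\theta)^k=|Q|/\theta=D$. ∎

## C On the length of the test phase

This appendix is not used for Theorems 8 and 9. It relies on the following classical fact [14, Ch. 9]. In a finite MDP with optimal expected $j$-step total rewards $v_j$, there is a memoryless deterministic strategy $h$ whose *gain*, the limit of its expected average rewards, equals $\lim_j v_j(q)/j$ from every state $q$.

**Lemma 11.** *The plan in Lemma 5 can be chosen with $f_1=\dots=f_n$.*

*Proof.* Apply the fact to the MDP formed by the good states of $S$ and their good actions. The proof of Lemma 5 shows that $\max_q v_j(q)/j\ge V$ for all $j\geq1$. So $h$ has gain at least $V$ from some state.

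That gain is a convex combination of the gains of the recurrent classes of $h$, so some class has gain at least $V$. Started from the stationary distribution of this class, $h$ collects expected reward at least $V$ in every step. Hence the class contains a state $s$ from which the expected average over $n$ steps is at least $V$. Take the plan that starts in $s$ and always uses $h$. ∎

We may thus test only these plans and take $K=|Q|\,|A|^{|Q|}$. By Hoeffding's inequality, a score is more than $1/n$ away from its expectation with probability at most $2e^{-2N/n^2}$. So $N=\lceil n^2\ln(4K/\gamma)\rceil$ suffices in Proposition 6(c). The test phase then has expected length at most $KN(n+D)$, and $\sigma_S$ uses $O(\log(KnN))$ bits of memory.
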